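# Nearly sharp bounds for sandwich algorithms with convex or concave transformations of the objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Sandwich algorithms enclose a convex Pareto set between an inner and an outer approximation. Rennen, van Dam and den Hertog proved that increasing transformations of the objectives extend these algorithms to certain non-convex problems, and that concave transformations can tighten the approximations. Their results do not say how many optimizations a transformation costs or saves.

We study this question in the worst case, for a fixed number $m$ of objectives, a known transformation that makes the problem convex, and exactly solved optimizations. The allowed additive error is a fraction $2/n$ of the range of each objective. Firstly, we bound the number of optimizations for every continuous, strictly increasing transformation, using an algorithm whose error calculations are all LP-problems. Secondly, when all components of the transformation are convex, or all are concave, we determine the optimal number up to logarithmic factors. No smoothness is assumed, and the lower bounds hold even if the Pareto set is known in advance. Thirdly, we remove the logarithms for exponential transformations, for a common power, and for any common concave transformation. For example, if the $p$th powers of the objectives are convex and $1\le p\le n$, the optimal number has order $(pn)^{(m-1)/2}$.

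**Keywords:** Convexity, ε-dominance, Inner and outer approximation, Multi-objective optimization, Pareto set, Sandwich algorithms, Transformations, Worst-case complexity.

## 1 Introduction

A decision maker who faces conflicting objectives often wants to inspect the Pareto set before choosing a solution. In applications such as radiation therapy planning, each point of this set requires an expensive optimization. An approximation of guaranteed quality should therefore be built from as few optimizations as possible.

For convex problems, the sandwich algorithm of Solanki et al. (1993) gives such a guarantee. Rennen et al. (2011) equipped it with an error measure based on ε-dominance, and extended the transformation results of Siem et al. (2008) from two objectives to any number. Suppose that a strictly increasing, componentwise transformation $h$ makes the objectives convex. They prove that a sandwich for the transformed problem yields a sandwich for the original one (Proposition 5 of their preprint). If $h$ is concave, this sandwich is at least as tight as the ordinary one (Propositions 6 and 7). These statements are qualitative, and calculating the error after a transformation requires non-convex problems (Lemma 12). Related work includes Li (1996), who convexifies Pareto sets by powers. Neussel and Stein (2025) show that, under mild assumptions, transformations preserving efficiency must be componentwise.

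Much more is known without transformations. For relative accuracy of order $1/n$, the worst-case size of a polyhedral approximation of a convex body in $\mathbb R^m$ has order $n^{(m-1)/2}$ (Dudley (1974), Bronshteyn and Ivanov (1976)). Adaptive methods attaining this order are analyzed by Rote (1992) in the plane and by Lotov et al. (2004) in higher dimensions. Lammel and Küfer (2023) obtain it for sandwich algorithms under regularity assumptions. Ararat et al. (2024) and Alshahrani (2026) obtain it for outer approximation by norm minimization. Without convexity, the grid argument of Papadimitriou and Yannakakis (2000) gives order $n^{m-1}$.

The convex results can be applied after transforming, but the decision maker measures errors in the original objectives. A uniform tolerance in the transformed space must then be adapted to the flattest part of $h$. For a fixed power $p$, this gives order $n^{p(m-1)/2}$, which for squares is already no better than a grid.

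We strengthen the transformation results of Rennen et al. (2011) in three ways. Throughout, $m$ is fixed, $h$ is known, optimizations are exact, and all objectives have the same relative tolerance.

Firstly, we give a sandwich algorithm for every continuous, strictly increasing $h$. It divides the range of objective $j$ into blocks on which the slope of $h_j$ does not more than double. Let $\nu_j$ be the smallest possible sum of the square roots of the block lengths, measured in half-tolerances. The number of optimizations is at most of order $\log n$ times the product of the $m-1$ largest $\nu_j$. The quality guarantee is obtained from LP-problems.

Secondly, we prove nearly matching worst-case lower bounds for individual transformations. If all $h_j$ are convex, the product above cannot be beaten by more than a constant factor. If all $h_j$ are concave, we determine the optimal number up to logarithms in terms of the longest intervals on which their slopes at most halve.

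Thirdly, we find the exact order for the usual families of transformations. For a common power $p$ with $1\le p\le n$, it is $(pn)^{(m-1)/2}$. For fixed $p\ge2$, this halves the exponent of the better of the two bounds above.

Section 2 fixes the setting. Section 3 analyzes the algorithm of Rennen et al. (2011) in a box with unequal sides. Sections 4 and 5 use this analysis for general and for concave transformations. Section 6 gives the lower bounds, Section 7 combines the results into the main theorems, and Section 8 concludes.

## 2 Problem definition and notation

Let $m\ge2$ and $d=m-1$. Inequalities between vectors are componentwise, $\mathbf 1$ is the all-ones vector, and $e_j$ is the $j$th unit vector. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $m$. We write $\Lambda(x)=\ln(3+x)$.

Let $Z$ be the set of feasible objective vectors of a minimization problem, and let $PS$ be its Pareto set. We rescale the objectives so that
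$$Z\subseteq[0,n]^m\qquad\text{and}\qquad \varepsilon=2\cdot\mathbf 1,$$
where $n\ge2$ is an integer and $\varepsilon$ is the allowed error. As in Rennen et al. (2011), $\alpha(S,S')$ is the smallest $\alpha$ such that every $z\in S$ has a $z'\in S'$ with $z'\le z+\alpha\varepsilon$.

A *transformation* is a map $h(z)=(h_1(z_1),\dots,h_m(z_m))$ whose components are continuous and strictly increasing on $[0,n]$.

**Definition 1.** The set $Z$ is *$h$-convex* if it is non-empty and compact and $h(Z)+\mathbb R^m_+$ is convex.

The convexity condition holds when the objectives $f$ are defined on a convex feasible set and $h\circ f$ is convex. For finite $T\subseteq Z$, the transformed inner approximation of Rennen et al. (2011) is
$$IPS^{-1}(T)=h^{-1}(\operatorname{conv}h(T)).$$
We call $T$ *accurate* if $\alpha(PS,IPS^{-1}(T))\le1$.

By an *optimization* we mean a weighted sum problem with upper bounds,
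$$\min\Big\{\sum_j w_j\,\beta_j(h_j(z_j)) \;\Big|\; z\in Z,\ z\le u\Big\},\tag{1}$$
where $w\ge0$ and the $\beta_j$ are continuous, convex and non-decreasing. It returns an arbitrary minimizer or reports infeasibility. If the feasible set and $h\circ f$ are convex, then (1) is a convex problem in the decision variables.

**Definition 2.** $P(h)$ is the smallest integer such that every $h$-convex $Z$ has an accurate set of at most $P(h)$ points. $N(h)$ is the smallest worst-case number of optimizations of an algorithm that knows $h$, accesses $Z$ only through (1), and finds an accurate set of returned points for every $h$-convex $Z$.

Clearly $P(h)\le N(h)$. We bound $P$ from below and $N$ from above. All our bounds depend only on the increments
$$\Delta_{j,k}=h_j(k)-h_j(k-1),\qquad k=1,\dots,n.$$
A *run* is a non-empty set of consecutive indices.

**Definition 3.** A run $B$ is a *block* of $h_j$ if $\Delta_{j,l}\le2\Delta_{j,k}$ for all $k<l$ in $B$. We put
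$$\nu_j=\min\sum_B\sqrt{|B|},\qquad \nu^*=\max_i\prod_{j\ne i}\nu_j,$$
where the minimum is over all partitions of $\{1,\dots,n\}$ into blocks of $h_j$.

We have $\sqrt n\le\nu_j\le n$, and $\nu_j=\sqrt n$ if $h_j$ is concave. An optimal partition can be found by dynamic programming.

**Definition 4.** For concave $h_j$, let $\lambda_j$ be the length of a longest run on which the largest increment is at most twice the smallest. If all $h_j$ are concave, we put
$$\lambda_*=\min_i\prod_{j\ne i}\sqrt{\lambda_j}.$$

The following observation connects (1) with ordinary convex problems.

**Lemma 1.** *Let $Z$ be $h$-convex, let $g=\beta\circ h$ with $\beta$ as in (1), and let $Z_u=\{z\in Z\mid z\le u\}$. Then $g(Z_u)+\mathbb R^m_+$ is convex. For finite $T\subseteq Z_u$ and $y\in\operatorname{conv}g(T)$, there is a $z'\in IPS^{-1}(T)$ with $z'\le u$ and $g(z')\le y$.*

*Proof.* Write $y=\sum_s\mu_sg(z^s)$ as a convex combination with $z^s\in T$, and take $z'=h^{-1}(\sum_s\mu_sh(z^s))$. Then $z'\le u$, and convexity of $\beta$ gives $g(z')\le y$. By $h$-convexity, some $z\in Z$ satisfies $z\le z'$. This point lies in $Z_u$ and has $g(z)\le y$, which proves the first claim as well. ∎

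## 3 The sandwich algorithm in a box

### 3.1 Algorithm of Rennen et al.

In this section, $Y$ is a non-empty compact subset of a known box $\prod_j[0,\ell_j]$ with $\ell_1\ge\dots\ge\ell_m\ge1$. We assume that $K=Y+\mathbb R^m_+$ is convex. Let
$$\Omega=\{w\ge0\mid w^\top\mathbf 1=1\},\qquad \varphi(w)=\min_{y\in Y}w^\top y.$$
We use the algorithm ENHANCED of Rennen et al. (2011), with the cone $\mathbb R^m_+$ in the role of their dummy points.

1. Minimize $w^\top y$ over $Y$ for $w=e_1,\dots,e_m$. Set $k=0$.
2. Let $I_k$ be the convex hull of the points found, plus $\mathbb R^m_+$. Let $O_k$ consist of the points of the box that satisfy $w^\top y\ge\varphi(w)$ for all weights used.
3. For each facet inequality $w^\top y\ge b$ of $I_k$, scaled so that $w\in\Omega$, calculate the error $b-\min_{y\in O_k}w^\top y$. This is an LP-problem. Let $\alpha_k$ be the largest error.
4. If $\alpha_k\le1$, stop. Otherwise, minimize $w^\top y$ over $Y$ for a facet with error $\alpha_k$, increase $k$, and return to Step 2.

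The number $\alpha_k$ is the smallest $s$ with $O_k+s\mathbf 1\subseteq I_k$, so it is non-increasing in $k$. The point found for $w=e_1$ shows that $\alpha_0\le\ell_2$.

### 3.2 Progress of one iteration

We show that each iteration narrows the sandwich on a certain region, and then count these regions by volume. They are variants of Macbeath regions. The idea of balancing the volume of such a region against that of a dual region is taken from the work of Arya et al. (2012) and Arya and Mount (2023) on the existence of small approximating polytopes.

For $C$ equal to $K$, $I_k$ or $O_k+\mathbb R^m_+$, consider the convex function $x\mapsto\min\{s\mid x+s\mathbf 1\in C\}$. We denote these three functions by $F$, $F^I_k$ and $F^O_k$. Then
$$F^O_k\le F^O_{k+1}\le F\le F^I_{k+1}\le F^I_k\le F^O_k+\alpha_k.\tag{2}$$
The gap $G_k=F^I_k-F^O_k$ is invariant under translation along $\mathbf 1$.

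**Lemma 2.** *If the algorithm does not stop in iteration $k$, there is a $p_k\in O_k$ with $G_k(p_k)-G_{k+1}(p_k)\ge\alpha_k/2$.*

*Proof.* Let $(w,b)$ be the selected facet, let $v\in O_k$ satisfy $b-w^\top v=\alpha_k$, and let $y\in Y\subseteq O_k$ be the new point. We have $F^I_k(y)\ge b-w^\top y$ and $F^I_{k+1}(y)\le0$. We also have $F^O_k(v)\le0$ and $F^O_{k+1}(v)\ge w^\top y-w^\top v$. By (2), the decreases of the gap at $y$ and at $v$ add up to at least $\alpha_k$. ∎

We identify both $H=\{x\in\mathbb R^m\mid x_m=0\}$ and $\Omega$ with subsets of $\mathbb R^d$ through their first $d$ coordinates. In this section, $|\cdot|$ applied to a set denotes volume in $\mathbb R^d$.

By the theorem of John (1948), a convex body in $\mathbb R^d$ lies between an ellipsoid and its $d$-fold enlargement about its centre. Hence every convex body $C$ satisfies
$$|C|\,|(C-C)^\circ|\asymp1,\tag{3}$$
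where $^\circ$ denotes the polar.

Since $F(x)=\max_{w\in\Omega}(\varphi(w)-w^\top x)$, the function
$$\delta_x(w)=F(x)-\varphi(w)+w^\top x$$
is non-negative, and for each $x$ it vanishes at some $w$. It is continuous, and convex in each argument separately. For $a>0$ and $x\in H$, define
$$W_a(x)=\{w\in\Omega\mid\delta_x(w)\le a\},$$
$$S_a(x)=\{u\in H\mid |(w-w')^\top u|\le a/2\text{ for all }w,w'\in W_a(x)\}.$$
The set $W_a(x)$ is a convex body, so (3) gives
$$|S_a(x)|\,|W_a(x)|\asymp a^d.\tag{4}$$

**Lemma 3.** *Let $u\in S_a(x)$. Then:*

*(i) $F(x+u)+F(x-u)\le2F(x)+a$.*

*(ii) $W_a(x)\subseteq W_{2a}(x+u)$.*

*(iii) If $\tilde F$ is convex and $E=\tilde F-F$ takes its values in an interval of length $a$, then $|E(x+tu)-E(x)|\le2ta$ for $0\le t\le1$.*

*Proof.* Choose $w^0$ with $\delta_x(w^0)=0$. Then
$$F(x+u)-F(x)+(w^0)^\top u=\max_{w\in\Omega}\big[-\delta_x(w)-(w-w^0)^\top u\big].\tag{5}$$
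For $w\in W_a(x)$, the bracket is at most $a/2$. For any other $w$, convexity gives $w^0+(a/\delta_x(w))(w-w^0)\in W_a(x)$. In that case $|(w-w^0)^\top u|\le\delta_x(w)/2$, and the bracket is negative. So (5) is at most $a/2$.

Adding this bound for $u$ and $-u$ gives (i). The value $\delta_{x+u}(w)$ is the sum of (5), $\delta_x(w)$ and $(w-w^0)^\top u$, which gives (ii).

For (iii), convexity yields
$$\tilde F(x+tu)-\tilde F(x)\le t\,(F(x+u)-F(x)+a),$$
$$F(x+tu)-F(x)\ge t\,(F(x)-F(x-u)).$$
Subtracting and using (i) gives the upper bound. The lower bound follows in the same way from $\tilde F(x+tu)-\tilde F(x)\ge t(F(x)-F(x-u)-a)$ and $F(x+tu)-F(x)\le t(F(x+u)-F(x))$. ∎

### 3.3 Counting the iterations

Fix $a>0$. Put $L=2\ell+4a\mathbf 1$ and
$$A=\{x\in H\mid x+F(x)\mathbf 1\le L-a\mathbf 1\}.$$
This set is convex. It is compact because $x+F(x)\mathbf 1\in K\subseteq\mathbb R^m_+$.

**Lemma 4.** $\displaystyle\int_A|W_{2a}(x)|\,dx\lesssim a^{d/2}\sqrt{L_2\cdots L_m}\;\Lambda(L_1/L_2).$

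*Proof.* Write $W=W_{2a}$ and $V=L_1\cdots L_m$. For $t=L_1,L_1/2,L_1/4,\dots$, let
$$A_t=\Big\{x\in A\;\Big|\;t/2<\max_{w\in W(x)}w^\top L\le t\Big\},\qquad \Omega_t=\{w\in\Omega\mid w^\top L\le t\}.$$
The sets $A_t$ partition $A$. We need three estimates.

Firstly, we show that $|A_t|\lesssim V/t$. For $x\in A_t$ there are $w\in W(x)$ and $j$ with $w_j>t/(2mL_j)$. For $0\le s\le a$, the point $y=x+(F(x)+s)\mathbf 1$ lies in $K\cap[0,L]$ and satisfies $w^\top y\le\varphi(w)+3a$. Hence $y-r_je_j\notin K$, where $r_j=6amL_j/t$.

The set $\{y\in K\cap[0,L]\mid y-r_je_j\notin K\}$ meets each line in direction $e_j$ in length at most $r_j$. Its $m$-dimensional volume is therefore at most $6amV/t$. The map $(x,s)\mapsto y$ is injective and preserves volume. Summing over $j$ gives $a|A_t|\le6am^2V/t$.

Secondly, we show that
$$\int_{A_t}|W(x)|^2\,dx\lesssim a^d|\Omega_t|.$$
The integral is $2^d$ times the volume of the set of triples $(x,c,r)$ with $x\in A_t$ and $c\pm r\in W(x)$. For such a triple, $c\in W(x)\subseteq\Omega_t$, so $x$ lies in the compact convex set $X_c=\{x'\in A\mid\delta_{x'}(c)\le2a\}$. Every $x'\in X_c$ satisfies
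$$\pm r^\top(x-x')=\delta_x(c\pm r)-\delta_x(c)-\delta_{x'}(c\pm r)+\delta_{x'}(c)\le4a.$$
Thus $r\in8a(X_c-X_c)^\circ$. For fixed $c$, the pairs $(x,r)$ have volume $\lesssim a^d$ by (3), or volume zero if $|X_c|=0$. Integrating over $c$ proves the estimate.

Thirdly, $|\Omega_t|\le(t/L_1)\min\{1,t/L_2\}$. For $m\ge3$, this follows from $w_1\le t/L_1$ and $w_2\le t/L_2$. For $m=2$, we use $w_1\le t/L_1$ and the fact that $\Omega_t$ is empty when $t<L_2$.

The Cauchy–Schwarz inequality now gives
$$\int_{A_t}|W(x)|\,dx\lesssim a^{d/2}\sqrt{V/L_1}\,\min\{1,t/L_2\}^{1/2}.$$
Summing over $t$ completes the proof. ∎

**Proposition 1.** *For every $i$, the number of weighted sum problems solved by ENHANCED is*
$$\lesssim\ \Lambda\Big(\frac{\ell_i}{\max_{j\ne i}\ell_j}\Big)\prod_{j\ne i}\sqrt{\ell_j}.$$

*Proof.* Fix $a\in\{2,4,8,\dots\}$ and consider the iterations with $a/2<\alpha_k\le a$. For each of them, let $x_k\in H$ be the translate of $p_k$ along $\mathbf 1$, and let $R_k=x_k+\frac1{64}S_a(x_k)$.

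By (2), Lemma 3(iii) applies to the four functions $F^I_k$, $F^O_k$, $F^I_{k+1}$ and $F^O_{k+1}$. Together with Lemma 2, this gives
$$G_k-G_{k+1}\ge a/4-8a/64=a/8\quad\text{on }R_k.$$
During these iterations the gap is non-increasing and lies in $[0,a]$. So no point belongs to more than eight of the sets $R_k$.

Next we check that $R_k\subseteq A$. For $u\in S_a(x_k)$, the two points $q^\pm=x_k\pm u+F(x_k\pm u)\mathbf 1$ are non-negative. As $p_k\le\ell$ and $F(p_k)\le a$, Lemma 3(i) gives
$$q^+\le q^++q^-\le2(p_k+F(p_k)\mathbf 1)+a\mathbf 1\le L-a\mathbf 1.$$

By Lemma 3(ii) and (4), we have $\int_{R_k}|W_{2a}(x)|\,dx\gtrsim a^d$. Lemma 4 therefore bounds the number of these iterations by a constant times
$$\Lambda(L_1/L_2)\prod_{j\ge2}\sqrt{L_j/a}.$$
Such iterations occur only if $a<2\ell_2$. In that case $L_2/a\le10\ell_2/a$. Also $L_j/a\le5\ell_j$ for all $j$, and $L_1/L_2\le\ell_1/\ell_2$. The sum over $a$ is thus geometric, which proves the claim for $i=1$.

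For $i\ne1$, the stated product is at least $\sqrt{\ell_1/\ell_2}\,\sqrt{\ell_2\cdots\ell_m}$. The claim follows because $\Lambda(x)\lesssim\sqrt x$ for $x\ge1$. ∎

Since the bound holds for every $i$, we can apply it without ordering the sides. The box may also be translated.

## 4 General transformations

### 4.1 General idea behind the cells

On one block, $h_j$ can be straightened without losing convexity. The products of blocks form cells, and in each cell we run ENHANCED on the straightened objectives. Only one layer of cells can contain Pareto points. Proposition 1 lets us charge each cell of this layer to one of its faces.

Choose a partition into blocks for each objective. Let $0=a_{j,0}<\dots<a_{j,k_j}=n$ be its endpoints, and let $b_{j,r}=a_{j,r}-a_{j,r-1}$ be the block lengths. A *cell* is an index vector $\kappa$ with $1\le\kappa_j\le k_j$. Its box is $Q_\kappa=\prod_j[a_{j,\kappa_j-1},a_{j,\kappa_j}]$, and we write $a(\kappa)$ for the upper corner of this box.

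Let $U$ be the set of cells $\kappa$ for which some $z\in Z$ satisfies $z\le a(\kappa)$. Index vectors with a zero coordinate are not cells and do not belong to $U$.

**Definition 5.** A cell $\kappa$ is *active* if $\kappa\in U$ and $\kappa-\mathbf 1\notin U$. Its *type* is the smallest $i$ with $\kappa-e_1-\dots-e_i\notin U$. Its *base* is then $\sigma=(\kappa_j)_{j\ne i}$.

For every $i$ and every possible base $\sigma$, let
$$t_i(\sigma)=\min\{z_i\mid z\in Z,\ z_j\le a_{j,\sigma_j}\text{ for }j\ne i\}.\tag{6}$$
We set $t_i(\sigma)=n$ if this problem is infeasible or if $\sigma$ has a zero coordinate. Then $\rho_i(\sigma)=t_i(\sigma-\mathbf 1)-t_i(\sigma)$ is non-negative. The problems (6) are optimizations of the form (1), and their outcomes determine $U$.

For an active cell $\kappa$ of type $i$ and base $\sigma$, let $u(\kappa)$ be obtained from $a(\kappa)$ by replacing its $i$th coordinate by $\min\{a_{i,\kappa_i},t_i(\sigma-\mathbf 1)\}$. Put $Z_\kappa=\{z\in Z\mid z\le u(\kappa)\}$. This set is non-empty, because it contains the minimizers of (6).

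**Lemma 5.** *There is at most one active cell of any given type and base. Every $z\in PS$ lies in $Q_\kappa\cap Z_\kappa$ for some active cell $\kappa$.*

*Proof.* If $\kappa$ has type $i$, then $\kappa'=\kappa-e_1-\dots-e_{i-1}$ lies in $U$ and $\kappa'-e_i$ does not. Any cell above a cell of $U$ is again in $U$. So $\kappa_i$ is determined by the other coordinates.

For $z\in PS$, let $\kappa$ be the smallest cell with $z\le a(\kappa)$. Then $z\in Q_\kappa$ and $\kappa\in U$. If $\kappa-\mathbf 1\in U$, some point of $Z$ is smaller than $z$ in every coordinate, which is impossible. So $\kappa$ is active, say of type $i$ and base $\sigma$. If $z_i>t_i(\sigma-\mathbf 1)$, then $t_i(\sigma-\mathbf 1)<n$ is attained by a point of $Z$ that dominates $z$. Hence $z\in Z_\kappa$. ∎

### 4.2 Straightening the transformation

Fix an active cell $\kappa$ and an objective $j$, and let $B$ be the corresponding block. For $k\in B$, put
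$$M_k=\max\{\Delta_{j,l}\mid l\in B,\ l\ge k\}.$$
The numbers $M_k$ are non-increasing and satisfy $\Delta_{j,k}\le M_k\le2\Delta_{j,k}$.

Let $\beta_j$ be the continuous function that is zero up to $h_j(a_{j,\kappa_j-1})$, has slope $2/M_k$ on $[h_j(k-1),h_j(k)]$ for $k\in B$, and keeps its last slope afterwards. It is convex and non-decreasing. On the $j$th side of $Q_\kappa$, the function $g_j=\beta_j\circ h_j$ is strictly increasing, and
$$1\le g_j(k)-g_j(k-1)\le2\qquad\text{for }k\in B.\tag{7}$$

Let $\kappa$ have type $i$ and base $\sigma$. On $Z_\kappa$ we have $0\le g_j\le2b_{j,\kappa_j}$ for all $j$, and also $t_i(\sigma)\le z_i\le t_i(\sigma-\mathbf 1)$. By (7), the set $g(Z_\kappa)$ thus lies in a known box with sides
$$2b_{j,\kappa_j}\ \ (j\ne i)\qquad\text{and}\qquad2\min\{b_{i,\kappa_i},\ \rho_i(\sigma)+2\}.\tag{8}$$

### 4.3 The algorithm

We write $g^\kappa$ for the map $g$ of cell $\kappa$.

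1. Solve the problems (6) and determine the active cells.
2. For each active cell, run ENHANCED on $g^\kappa(Z_\kappa)$ in the box (8). Let $O^\kappa$ be its final outer set.
3. Return the set $T$ of all points of $Z$ found, and the outer approximation $OPS=\bigcup_\kappa\{z\in Q_\kappa\mid g^\kappa(z)\in O^\kappa\}$.

Lemma 1 gives the convexity needed in Step 2. Every weighted sum solved there has the form (1), and every error calculation is an LP-problem.

**Proposition 2.** *For every transformation $h$ and every $h$-convex $Z$, the output satisfies $PS\subseteq OPS$ and $\alpha(OPS,IPS^{-1}(T))\le1$. With $\bar b_i=\max_rb_{i,r}$, the number of optimizations is*
$$\lesssim\ \sum_{i=1}^m\sum_\sigma\Lambda\Big(\frac{\min\{\bar b_i,\rho_i(\sigma)\}}{\max_{j\ne i}b_{j,\sigma_j}}\Big)\prod_{j\ne i}\sqrt{b_{j,\sigma_j}}.\tag{9}$$

*Proof.* The inclusion follows from Lemma 5. Take $z\in Q_\kappa$ with $g^\kappa(z)\in O^\kappa$. By the stopping rule and Lemma 1, some $z'\in IPS^{-1}(T)$ satisfies $z'\le a(\kappa)$ and $g^\kappa(z')\le g^\kappa(z)+\mathbf 1$.

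Suppose that $z'_j>z_j+2$. Then $[z_j,z'_j]$ lies in the $j$th side of $Q_\kappa$ and strictly contains an interval $[k-1,k]$ with $k$ an integer. By (7), $g^\kappa_j(z'_j)>g^\kappa_j(z_j)+1$, a contradiction. Hence $z'\le z+\varepsilon$.

Step 1 uses one optimization for each term of (9), and each term is at least one. By Lemma 5, each term corresponds to at most one active cell. Proposition 1, applied to the box (8), bounds the cost of that cell by a constant times the term. ∎

## 5 Concave transformations

For concave $h$, the whole range is one block. Proposition 2 does not then show any benefit of transforming. A different choice of $\beta$ does.

**Proposition 3.** *If all $h_j$ are concave, then*
$$N(h)\lesssim\lambda_*\,\Lambda\big(\max_j\lambda_j/\min_j\lambda_j\big)^{(m+1)/2}.$$

*Proof.* Use $m$ optimizations to find anchor points $z^{Aj}$ minimizing $z_j$ over $Z$, and let $z^U_j=z^{Aj}_j$. Put $D_j(t)=h_j(n)-h_j(t)$ and $\tau_j(t)=D_j(t)/D_j(z^U_j)$. If $z^U_j=n$, then objective $j$ is constant on $Z$, and we put $\tau_j=1$ instead. In both cases $\tau_j$ is an affine, non-increasing function of $h_j$. It takes values in $[0,1]$ on $[z^U_j,n]$ and equals one at $z^U_j$.

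Let $\lambda=\max_j\lambda_j$ and $\gamma=2(m+1)$, and define
$$g_j(t)=\gamma\lambda_j\ln\frac{1+\lambda_j/\lambda}{\tau_j(t)+\lambda_j/\lambda}.$$
This is a convex, non-decreasing function of $h_j(t)$. The set $g(Z)$ lies in a box with sides $\gamma\lambda_j\ln(1+\lambda/\lambda_j)\ge1$. By Lemma 1 we can run ENHANCED on it. Proposition 1, with $i$ chosen so that $\lambda_i=\lambda$, gives the stated number of optimizations.

Let $T$ contain all points found, including the anchor points. Take any $z\in[z^U,n\mathbf 1]$ for which $g(z)$ lies in the final outer set. This includes all $z\in Z$. By the stopping rule and Lemma 1, some $z'\in IPS^{-1}(T)$ has $g(z')\le g(z)+\mathbf 1$. Using $e^{-x}\ge1-x$, we obtain
$$\tau_j(z'_j)\ge\Big(1-\frac1{\gamma\lambda_j}\Big)\tau_j(z_j)-\frac1{\gamma\lambda}.$$
The anchor points remove the last term. Define $z''\in IPS^{-1}(T)$ by
$$h(z'')=\Big(1-\frac m{\gamma\lambda}\Big)h(z')+\frac1{\gamma\lambda}\sum_{i=1}^mh(z^{Ai}).$$
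Then
$$\tau_j(z''_j)\ge\Big(1-\frac m{\gamma\lambda}\Big)\Big(1-\frac1{\gamma\lambda_j}\Big)\tau_j(z_j)\ge\Big(1-\frac1{2\lambda_j}\Big)\tau_j(z_j).\tag{10}$$

It remains to show that $z''_j\le z_j+2$. We may assume $z_j+2<n$. Let $k=\lceil z_j\rceil$. The increments of $h_j$ are non-increasing, and by Definition 4 they at least halve after every $\lambda_j$ steps. Hence $\sum_{l>k}\Delta_{j,l}\le2\lambda_j\Delta_{j,k+1}$, which implies
$$D_j(z_j)\le2\lambda_j\big(D_j(z_j)-D_j(k+1)\big).$$
Together with (10), this gives $D_j(z''_j)\ge D_j(k+1)$. So $z''_j\le k+1\le z_j+2$. ∎

## 6 Lower bounds

### 6.1 A curve with many bends

As in the classical lower bounds for convex bodies, we construct many caps that must each contain a point of $T$. Here the caps have to follow the increments of $h$. We first treat one objective.

**Definition 6.** A *chain* of $h_j$ is a sequence of adjacent runs $B_1,B_2,\dots$, from left to right, with numbers $c_s>0$ such that
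$$c_s\le\Delta_{j,k}\le2c_s\quad(k\in B_s),\qquad c_{s+1}\ge2c_s.$$
Its *interval* is the union of the intervals $[k-1,k]$ over its indices. Its *weight* is $\sum_s\sqrt{|B_s|}$.

**Lemma 6.** *Consider a chain of $h_j$ with interval $J$ and weight $\omega$. Then $J$ can be divided into consecutive pieces $J^1,\dots,J^M$ with integer endpoints and $M\ge\omega/2$, and there is a convex decreasing function $\xi$ on $h_j(J)$, such that:*

*(i) $\xi\circ h_j$ vanishes at the right end of $J$ and decreases by at most 6 between consecutive integers.*

*(ii) $\xi$ agrees with an affine function $\xi^k$ on $h_j(J^k)$.*

*(iii) $\xi-\xi^k\ge\max\{0,|l-k|-1\}$ on $h_j(J^l)$.*

*Proof.* Let $q_s=\lfloor\sqrt{|B_s|}\rfloor$. Divide $B_s$ into $q_s$ runs of at least $q_s$ indices each, numbered $r=0,\dots,q_s-1$. These runs define the pieces, and $\sum_sq_s\ge\omega/2$. On the image of piece $r$ under $h_j$, give $\xi$ the slope $-(3-r/q_s)/c_s$. Let $\xi$ be continuous and zero at the right end. Then (i) and (ii) hold.

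The image of a piece of $B_s$ has width at least $q_sc_s$. Between two pieces of $B_s$, the slope increases by $1/(q_sc_s)$. Between $B_s$ and $B_{s+1}$, it increases by
$$\frac{2+1/q_s}{c_s}-\frac3{c_{s+1}}\ge\frac1{q_sc_s}+\frac1{c_{s+1}}.$$
So $\xi$ is convex, and each increase of the slope is at least the reciprocal of either adjacent width. Moving away from piece $k$ in either direction, $\xi-\xi^k$ therefore grows by at least one over every full piece. This gives (iii). ∎

### 6.2 Combining the curves

**Proposition 4.** *Let $0<\theta\le1$ and let $h_i$ be convex or concave. Put $R=n$ in the first case and $R=\lambda_i$ in the second. Suppose that each $h_j$ with $j\ne i$ has a chain of weight $\omega_j$ whose interval $J_j$ has length at most $R/\theta$. Then*
$$P(h)\gtrsim\theta^d\prod_{j\ne i}\omega_j.$$

*Proof.* If $h_i$ is convex, let $\chi(t)=t$ on $J_i=[0,n]$. If $h_i$ is concave, take a longest run as in Definition 4, with interval $J_i=[a,a+\lambda_i]$ and smallest increment $c$, and let $\chi(t)=(h_i(t)-h_i(a))/c$. In both cases $\chi$ is strictly increasing, its range contains $[0,R]$, and $h_i\circ\chi^{-1}$ is convex. Moreover, $\chi(t')\le\chi(t)+6$ whenever $t,t'\in J_i$ and $t'\le t+2$.

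Take the functions $\xi_j$ from Lemma 6, put $\eta=\theta/(6d)$, and define
$$Z=\Big\{z\in\prod_jJ_j\;\Big|\;\chi(z_i)=\eta\sum_{j\ne i}\xi_j(h_j(z_j))\Big\}.$$
By Lemma 6(i), the right-hand side lies in $[0,R]$. Hence $h(Z)$ is the graph of a continuous convex function on the box $\prod_{j\ne i}h_j(J_j)$, and $Z$ is $h$-convex.

Let $T\subseteq Z$ be accurate. For each choice $k=(k_j)_{j\ne i}$ of one piece per objective, put
$$\psi_k(z)=\chi(z_i)/\eta-\sum_{j\ne i}\xi_j^{k_j}(h_j(z_j)).$$
This is a concave function of $h(z)$ for $z\in\prod_jJ_j$, and this box contains $IPS^{-1}(T)$.

Let $r_j$ be the right end of piece $k_j$, and take the point $z\in Z$ with $z_j=\max\{\min J_j,\,r_j-2\}$ for $j\ne i$. By compactness, some Pareto point is at most $z$. Accuracy thus gives a $z'\in IPS^{-1}(T)$ with $z'\le z+\varepsilon$.

We use only those $k$ for which $r_j-2\ge\min J_j$, or piece $k_j$ is the last piece, for each $j\ne i$. This excludes at most the first piece of each objective and never its only piece. So at least $\prod_{j\ne i}(\omega_j/4)$ choices remain. For these choices $z'_j\le r_j$, and Lemma 6 gives
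$$\xi_j^{k_j}(h_j(z'_j))\ge\xi_j(h_j(r_j))\ge\xi_j(h_j(z_j))-12.$$
It follows that $\psi_k(z')\le6/\eta+12d\le48d/\theta$. By concavity, some $\hat z\in T$ also has $\psi_k(\hat z)\le48d/\theta$.

On $Z$, the function $\psi_k$ is the sum of the non-negative terms $(\xi_j-\xi_j^{k_j})(h_j(z_j))$. If $\hat z_j$ lies in piece $l_j$, Lemma 6(iii) therefore gives $|l_j-k_j|\le48d/\theta+1$. One point of $T$ can thus serve at most $(96d/\theta+3)^d$ choices of $k$, and the bound follows. ∎

## 7 Application of the bounds

### 7.1 The optimal number of optimizations

We can now state the main result, in the setting of Section 2.

**Theorem 1.** *Let $h$ be a transformation.*

*(a) We always have $N(h)\lesssim\nu^*\ln n$.*

*(b) If all $h_j$ are convex, then*
$$\nu^*\lesssim P(h)\le N(h)\lesssim\nu^*\ln n.$$
*More generally, if each $h_j$ is either convex, or concave with $\lambda_j\ge\theta n$ for a given $0<\theta\le1$, then $P(h)\gtrsim\theta^{3d/2}\nu^*$.*

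*(c) If all $h_j$ are concave, then*
$$\lambda_*\lesssim P(h)\le N(h)\lesssim\lambda_*\,\Lambda\big(\max_j\lambda_j/\min_j\lambda_j\big)^{(m+1)/2}.$$
*In particular, if all $h_j$ are the same concave function, then $P(h)\asymp N(h)\asymp\lambda_1^{d/2}$.*

*Proof.* For (a), use optimal partitions in (9) and bound each factor $\Lambda$ by $\Lambda(n)$. The remaining sum over $\sigma$ equals $\prod_{j\ne i}\nu_j$.

For (b), let $h_j$ be convex, so that its increments are non-decreasing. Starting from index 1, repeatedly take a maximal run whose increments are at most twice its first increment $c_s$. These runs form a chain with interval $[0,n]$. They are also blocks, so the weight is at least $\nu_j$. If $h_j$ is concave with $\lambda_j\ge\theta n$, a longest run from Definition 4 is a chain of weight $\sqrt{\lambda_j}\ge\sqrt\theta\,\nu_j$. Now apply Proposition 4 with an index $i$ attaining $\nu^*$, taking $\theta=1$ if all components are convex.

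For (c), choose $i$ with $\lambda_i$ largest and use the chains consisting of one longest run. Proposition 4 applies with $\theta=1$ and gives the lower bound. The upper bound is Proposition 3. ∎

### 7.2 Removing the logarithm

The numbers $\rho_i(\sigma)$ in (9) cannot all be large. This gives a second bound, in terms of the total growth of the slopes:
$$v_j=1+\sum_{k=1}^{n-1}\min\Big\{1,\ \max\Big\{0,\ \log_2\frac{\Delta_{j,k+1}}{\Delta_{j,k}}\Big\}\Big\}.$$
Note that $1\le v_j\le n$, and that $v_j=1$ for concave $h_j$.

**Theorem 2.**

*(a) Every transformation satisfies $N(h)\lesssim n^{d/2}\max_i\prod_{j\ne i}\sqrt{v_j}$.*

*(b) If $h_j(t)=\exp(p_jt/n)$ with $n\ge p_1\ge\dots\ge p_m\ge1$, then $P(h)\asymp N(h)\asymp n^{d/2}\sqrt{p_1\cdots p_d}$.*

*(c) If $h_j(t)=t^p$ for all $j$, with $1\le p\le n$, then $P(h)\asymp N(h)\asymp(pn)^{d/2}$.*

*Proof.* (a) A run is a block if the terms of $v_j$ belonging to its consecutive pairs add up to less than one. Taking maximal such runs from left to right gives at most $v_j$ blocks. We cut them further at the multiples of $s_j=\lceil n/v_j\rceil$. This leaves $k_j\le2v_j$ blocks, each of length at most $s_j\le2n/v_j$.

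Fix $i$, and let $j_0$ minimize $v_j$ over $j\ne i$. For $1\le b\le s$ we have
$$\sqrt b\,\Lambda(\rho/b)\le\sqrt b\,\big(\Lambda(\rho/s)+\ln(s/b)\big)\lesssim\sqrt s\,(1+\rho/s).$$
So the term of (9) for $\sigma$ is $\lesssim(1+\rho_i(\sigma)/s_{j_0})\prod_{j\ne i}\sqrt{s_j}$.

Along each diagonal $\sigma,\sigma-\mathbf 1,\dots$, the numbers $\rho_i$ telescope to at most $n$. Each diagonal ends at a base with a coordinate equal to one. There are thus $\lesssim v_{j_0}^{-1}\prod_{j\ne i}v_j$ diagonals. Since $n/s_{j_0}\le v_{j_0}$, we obtain
$$\sum_\sigma\big(1+\rho_i(\sigma)/s_{j_0}\big)\lesssim\prod_{j\ne i}v_j.$$
Multiplying by $\prod_{j\ne i}\sqrt{s_j}$ proves (a).

(b) Consecutive increments have ratio $\exp(p_j/n)$. Hence $v_j\lesssim p_j$, and (a) gives the upper bound. Every block has length at most $2n/p_j$, so $\nu_j\ge\sqrt{np_j/2}$. Theorem 1(b) gives the lower bound.

(c) We use $p(k-1)^{p-1}\le\Delta_{j,k}\le pk^{p-1}$. If $p\ge2$, a block $\{k,\dots,l\}$ satisfies $l-1\le2^{1/(p-1)}k\le k+k/(p-1)$. Its length is therefore at most $4n/p$, and this bound is trivial for $p<2$. Hence $\nu_j\ge\sqrt{pn}/2$, and Theorem 1(b) gives the lower bound.

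For the upper bound, group the indices into the ranges $(x/2,x]$ with $x=n,n/2,n/4,\dots$ and $x\ge1$. Each group splits into $\lesssim p$ blocks. If $x\le8p$, we take single indices. Otherwise, every run in the group of length at most $x/(8p)$ is a block, because the ratio of two of its increments is at most $(1+1/(2p))^p<2$. By Hölder's inequality, the blocks of one group satisfy $\sum_B|B|^{1/4}\lesssim p^{3/4}x^{1/4}$.

As $\Lambda(y)\lesssim y^{1/4}$ for $y\ge1$, the factor $\Lambda$ in (9) is $\lesssim\prod_{j\ne i}(4n/(p\,b_{j,\sigma_j}))^{1/4}$. Hence
$$N(h)\lesssim\Big((n/p)^{1/4}\sum_B|B|^{1/4}\Big)^d\lesssim\big((n/p)^{1/4}p^{3/4}n^{1/4}\big)^d=(pn)^{d/2}.\qquad∎$$

### 7.3 Examples

The table lists the resulting orders when all objectives have the same transformation. Here $1\le p\le n$ and $c>0$, and the constants depend on neither. The last three rows follow from Theorem 1(c), with $\lambda_j=n$, $\lambda_j\ge\lfloor n/2\rfloor$ and $\lambda_j\asymp n/p$, respectively.

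| $h_j(t)$ | Order of $P(h)$ and $N(h)$ |
|---|---|
| $t^p$ | $(pn)^{(m-1)/2}$ |
| $\exp(pt/n)$ | $(pn)^{(m-1)/2}$ |
| $t$ | $n^{(m-1)/2}$ |
| $\ln(c+t)$ | $n^{(m-1)/2}$ |
| $-\exp(-pt/n)$ | $(n/p)^{(m-1)/2}$ |

As $p$ grows from 1 to $n$, the first two rows move from the convex order to the order of a grid. In the second row, the range of $h_j$ is about $ne^p/p$ times its smallest increment. A uniform tolerance in the transformed space would thus give a bound exponential in $p$, whereas the true dependence is polynomial. The fourth row shows that the logarithmic transformation, although very effective in the geometric programming example of Rennen et al. (2011), saves at most a constant factor in the worst case.

Finally, suppose that $q\le m-1$ objectives need arbitrary transformations and the others are left unchanged. Theorem 2(a) gives $N(h)\lesssim n^{(m-1+q)/2}$. By Theorem 1(b), this order is attained when the $q$ transformations equal $\exp(t)$. Each such objective therefore costs at most a factor of order $\sqrt n$, and it can cost that much.

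## 8 Conclusions and future research

We have turned the transformation results of Rennen et al. (2011) into bounds on the number of optimizations. The upper bounds hold for every continuous, strictly increasing transformation. The optimal worst-case number is determined up to logarithms for every convex and every concave transformation. It is determined up to constants for exponentials, for a common power and for a common concave transformation.

Several questions remain. We have not found the exact logarithmic factors in Theorem 1, and we have no matching lower bound for components that are neither convex nor concave. Our constants depend on $m$, and the algorithms assume exact optimizations and a tolerance fixed in advance. The results are also purely theoretical, so a numerical comparison on radiation therapy and geometric programming problems would be a natural next step.

## References

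Alshahrani, M. (2026). Convergence rates for $\ell_p$ norm minimization in convex vector optimization. arXiv:2605.14324.

Ararat, Ç., F. Ulus, and M. Umer (2024). Convergence analysis of a norm minimization-based convex vector optimization algorithm. *SIAM Journal on Optimization* 34.

Arya, S., G. D. da Fonseca, and D. M. Mount (2012). Optimal area-sensitive bounds for polytope approximation. *Symposium on Computational Geometry*. Full version: arXiv:2306.15648.

Arya, S. and D. M. Mount (2023). Optimal volume-sensitive bounds for polytope approximation. arXiv:2303.09586.

Bronshteyn, E. M. and L. D. Ivanov (1976). The approximation of convex sets by polyhedra. *Siberian Mathematical Journal* 16.

Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory* 10, 227–236.

John, F. (1948). Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*. Interscience.

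Lammel, I. and K.-H. Küfer (2023). The convergence rate of the Sandwiching algorithm for convex bounded multiobjective optimization. Preprint, Optimization Online.

Li, D. (1996). Convexification of a noninferior frontier. *Journal of Optimization Theory and Applications* 88.

Lotov, A. V., V. A. Bushenkov, and G. K. Kamenev (2004). *Interactive Decision Maps*. Kluwer.

Neussel, F. and O. Stein (2025). On image space transformations in multiobjective optimization. Preprint, Optimization Online.

Papadimitriou, C. H. and M. Yannakakis (2000). On the approximability of trade-offs and optimal access of web sources. *Symposium on Foundations of Computer Science*.

Rennen, G., E. R. van Dam, and D. den Hertog (2011). Enhancement of sandwich algorithms for approximating higher-dimensional convex Pareto sets. *INFORMS Journal on Computing* 23.

Rote, G. (1992). The convergence rate of the sandwich algorithm for approximating convex functions. *Computing* 48, 337–361.

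Siem, A. Y. D., D. den Hertog, and A. L. Hoffmann (2008). The effect of transformations on the approximation of univariate (convex) functions with applications to Pareto curves. *European Journal of Operational Research* 189, 347–362.

Solanki, R. S., P. A. Appino, and J. L. Cohon (1993). Approximating the noninferior set in multiobjective linear programming problems. *European Journal of Operational Research* 68.
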